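# Bounded Delay Packet Scheduling in Multiple Buffers with a Constant Factor More Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider packets with weights and deadlines that wait in $m$ finite buffers for one output link. We show that every $R$-competitive algorithm for an infinite buffer yields a $(1+\epsilon)R$-competitive algorithm for this model, provided its buffers are a constant factor larger than those of the offline optimum. The factor is polynomial in $R/\epsilon$ and does not depend on $m$, the buffer sizes, the weights or the deadlines. With such buffers we obtain a deterministic ratio of $\phi+\epsilon$, where $\phi\approx1.618$. No amount of space gives a deterministic ratio below $\phi$ once the optimum has a buffer of size two. We also show that without extra space, and with sufficiently many buffers of size one, no deterministic algorithm is 2.03-competitive. Hence the ratio 2 known for a single buffer (Fung, 2009) does not extend to multiple buffers.

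## 1 Introduction

In the *bounded delay model* [7, 9], packets with weights and deadlines reach a switch over time, and one of them can be sent in each step. The gain is the total weight of the packets sent by their deadlines. For an infinite buffer the deterministic competitive ratio is exactly $\phi=(1+\sqrt5)/2$. The lower bound is from [5, 7], and the algorithm is due to Veselý, Chrobak, Jeż and Sgall [13]. There is also a randomized $e/(e-1)$-competitive algorithm [4]. If the online algorithm may send $u$ packets per step while the optimum sends one, the ratio $1+1/(2^u-1)$ is achievable [8].

The known bounds for finite buffers are much weaker. For a single buffer, Fung [6] gave the 2-competitive algorithm GRQ, improving on Li [10]. For multiple buffers sharing a link, Azar and Levy [2] gave a 9.82-competitive algorithm, and Li [11] gave the ratio $3+\sqrt3\approx4.73$. Fung left open the gap between $\phi$ and 2, and observed that a natural adaptation of GRQ to multiple buffers is not competitive. Behind both issues is the question of how much of the infinite buffer theory survives when space is limited.

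In this paper we show that all the above guarantees for an infinite buffer survive, up to a factor $1+\epsilon$, if the online buffers are enlarged by a constant factor. Our algorithm LAYEREDQUEUE (LQ) filters the input, shortens some deadlines, and passes the result to an arbitrary $R$-competitive algorithm for an infinite buffer. Using buffers of sizes $cB_1,\dots,cB_m$, it is $(1+\epsilon)R$-competitive against an optimum with sizes $B_1,\dots,B_m$, where $c$ depends only on $R/\epsilon$ (Theorem 1). So as $c$ grows, the best deterministic ratio tends to $\phi$, uniformly over all switches in which some $B_i\ge2$.

With equal buffer sizes the situation is different. We prove a deterministic lower bound of 2.03 for many buffers of size one (Theorem 2), which separates multiple buffers from a single one. The best earlier lower bound we know for this case is $2-1/m$ [3].

The closest earlier results concern packets without deadlines. Albers and Schmidt [1] studied enlarged buffers for packets of equal weight, where the ratio tends to 1 as the space grows. Azar and Richter [3] reduced multiple FIFO queues to a single one at a loss of a factor 2. We know of no earlier reduction with loss $1+\epsilon$ for packets with both weights and deadlines.

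## 2 The LQ Algorithm

It is not clear at first that a factor independent of $m$ can suffice. In fact it cannot if each buffer decides deterministically what to keep from its own arrivals alone.

To see this, fix an integer $M\ge2$ and take $m=(c+1)M^{2c}$ buffers, each with $c$ places for the algorithm and one for the optimum. Consider a batch of $c+1$ packets released at time 1, in which packet $j\in\{0,\dots,c\}$ has weight $M^{-j}$ and deadline $M^{2j}$. There is a $j$ such that at least $M^{2c}$ buffers would discard packet $j$ of this batch. Give the batch to $M^{2j}$ of them. The optimum gains at least $M^j$. The algorithm gains at most $2M^{j-1}$ from the heavier packets, because of their deadlines, and at most $2M^{j-1}$ from the lighter ones. A constant ratio therefore needs $c=\Omega(\log m)$.

LQ coordinates the buffers through a stack of slow virtual queues, called *layers*, which they all share. A packet joins the lowest layer in which its own buffer has room. Its deadline is then cut to the time at which that layer would finish serving it. When many buffers are loaded together, a layer has a long backlog and grants late deadlines. A buffer that receives packets faster than this layer releases them moves on to higher layers, which have their own backlogs.

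The idea of tying packets to provisional slots in order to save space comes from the single buffer algorithms [6, 10]. Geometric rounding of weights and the use of matroids and matchings for unit jobs are standard.

**Notation.** A packet $p$ has integer release time $r(p)\ge1$, integer deadline $d(p)\ge r(p)$ and weight $w(p)>0$, and it belongs to one of the $m$ buffers. In each time step, or *slot*, new packets arrive, then packets are discarded until every buffer is within its size, and then at most one stored packet is sent. The size limits apply to stored packets. An algorithm may keep records of packets that it no longer stores.

OPT denotes an optimal offline schedule with buffer sizes $B_1,\dots,B_m$, and also its gain. If OPT sends $q$, it does so in slot $\sigma(q)$. Let $A$ be an algorithm for an infinite buffer whose (expected) gain on every instance is at least $1/R$ times the optimum, where $R\ge1$.

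Fix an integer $k\ge2$ and put

$$\lambda=1+\tfrac1k,\quad W=30k\lceil\log_2k\rceil,\quad h=3kW,\quad C=h^2,\quad L=2kC,\quad c=L(W+1).$$

Thus $c=O(k^6\log^3k)$. The number $\delta=\lambda^{-W}$ satisfies

$$2L(2k+1)(k+1)^2\,\delta\le 1/k. \tag{1}$$

Indeed, with $x=\lceil\log_2k\rceil$ we have $\delta\le2^{-30x}$, while $2Lk(2k+1)(k+1)^2\le2^{18}k^9x^2\le2^{18+11x}$.

A packet is in *class* $j\in\mathbb Z$ if $\lambda^j\le w(p)<\lambda^{j+1}$. Its *rounded weight* is then $v(p)=\lambda^j$. For a set $S$ of packets, $S_{\ge j}$ denotes its members of class at least $j$. Summing a geometric series gives

$$v(S)=\frac1{k+1}\sum_{j\in\mathbb Z}\lambda^j\,|S_{\ge j}|. \tag{2}$$

Each packet admitted by LQ receives a new deadline $e(p)\le d(p)$. Its *window* is $[r(p)..e(p)]$. It is *live* from its admission until its window ends, even if it has been sent or discarded in the meantime. A set of packets is *schedulable* if they can be assigned distinct slots within their windows.

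**Description of the algorithm.** Every class has $L$ layers, numbered $1,\dots,L$. Every layer has a counter $F$, initially 0. Arriving packets are handled one at a time. Let $q$ arrive at time $t$ for buffer $i$. Steps 1–3 refer only to the class of $q$.

1. Find the lowest layer that has fewer than $B_i$ live packets of buffer $i$. If there is none, $q$ *overflows* and is discarded. Otherwise let $F$ be the counter of that layer, and let $s=\max(F,t-1)$.
2. If $d(q)\ge s+C$, admit $q$ to the layer, and set both $e(q)$ and $F$ to $s+C$. We call $q$ *capped*.
3. If $d(q)<s+C$, set $e(q)=d(q)$ and leave $F$ unchanged. We call $q$ *uncapped*. Admit it to the layer if it is schedulable together with all previously admitted uncapped packets of the class, from all layers and including expired ones. Otherwise $q$ is *refused* and is discarded.
4. If buffer $i$ now has more than $cB_i$ live unmarked packets, counting all classes, mark one of the lowest class among them. The marked packet is discarded if it is still stored.

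An admitted packet is stored until it is sent, it is marked, or its window ends. By step 4, buffer $i$ needs at most $cB_i$ places.

Let $J$ be the instance formed by all admitted packets, with deadlines $e(p)$ and weights $v(p)$. LQ runs $A$ on $J$. Whenever $A$ sends a packet, LQ sends it too, unless it has been marked.

Let $E$ be the set of packets that are ever marked, and let $V$ be the optimal gain for $J$ with an infinite buffer. Neither $J$ nor $E$ depends on the choices of $A$. Hence the (expected) gain of LQ is at least

$$V/R-v(E). \tag{3}$$

We will show that OPT is not much larger than $V$, and that $v(E)$ is much smaller than $V$.

**Simple properties.** If $p$ was admitted with the value $s$ in step 1, call $[s+1..e(p)]$ the *tail* of $p$. The tail lies in the window and has at most $C$ slots, possibly none. Within one layer, the tails of the capped packets are disjoint and have exactly $C$ slots each. Given a set $Y$ of slots, an admitted packet is *crossing* if its window is not contained in $Y$.

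**Lemma 1** *The admitted packets of any one class satisfy the following.*

*(a) If $p$ is admitted to a layer before a capped packet $p'$ of that layer, then $e(p)\le e(p')$.*

*(b) An interval $I$ contains the windows of at most $|I|/C$ capped packets of each layer, and of at most $|I|$ uncapped packets in total.*

*(c) The packets can be partitioned into $2k+1$ schedulable sets.*

*(d) For any set $Y$ of slots, if a layer has $x$ crossing packets, then its windows cover at most $Cx$ slots outside $Y$.*

*(e) Any slot lies in the windows of at most $LB_i$ packets of buffer $i$.*

*Proof.* (a) Within a layer, the value $s$ never decreases. Every packet has $e(p)\le s+C$, with equality if it is capped.

(b) This holds because the capped packets of a layer have disjoint tails and the uncapped packets are schedulable.

(c) Assign each capped packet of layer $\ell$ the slot of its tail that is congruent to $\ell$ modulo $C$. This schedules the capped packets of any $C$ consecutive layers, which gives $L/C=2k$ sets. The uncapped packets form one more set.

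(d) When a packet is admitted at time $t$, the possibly empty interval $[t..s]$ is covered by the tails of earlier packets of its layer. This follows by induction, since $F$ only advances by adding the tail $[s+1..s+C]$. So the windows of a layer and its tails have the same union. A tail that contains a slot outside $Y$ belongs to a crossing packet, and it has at most $C$ slots.

(e) In one layer, consider the packets of buffer $i$ whose windows contain the slot. When the last of them was admitted, all the others were live. By step 1 there are at most $B_i$ of them. □

Say that a packet of buffer $i$ is *blocked* by a set $P$ if $P$ contains at least $B_i$ packets of buffer $i$. If $q$ passes over a layer in step 1, then $q$ is blocked by the packets of that layer whose windows contain $r(q)$. The next lemma is the only place where we use the buffer sizes of OPT.

**Lemma 2** *Let $b$ be a slot. Let $S$ be a set of packets sent by OPT, each of which satisfies $r(q)\le b<\sigma(q)$ and is blocked by $P$. Then $|S|\le|P|$.*

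*Proof.* OPT stores all of $S$ at the end of step $b$. If $S$ has any packet of buffer $i$, then it has at most $B_i$ such packets, while $P$ has at least $B_i$. □

Let $\rho_j$ be the largest size of a schedulable subset of $J_{\ge j}$. The schedulable sets form a matroid. The matroid greedy algorithm therefore finds an optimal set for $J$ that has exactly $\rho_j$ packets of class at least $j$, for every $j$. By (2),

$$V=\frac1{k+1}\sum_j\lambda^j\rho_j. \tag{4}$$

**Lemma 3** *For every $j$ there is a finite set $Y$ of slots such that $\rho_j$ equals $|Y|$ plus the number of crossing packets in $J_{\ge j}$, and $Y$ contains $[r(q)..d(q)]$ for every refused packet $q$ of class at least $j$.*

*Proof.* Apply König's theorem to the bipartite graph that joins each packet of $J_{\ge j}$ to the slots of its window. It shows that $\rho_j$ is the minimum, over all $Y$, of $|Y|$ plus the number of crossing packets in $J_{\ge j}$. Choose a largest $Y$ attaining this minimum.

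Let $q$ be a refused packet of class at least $j$, and let $U$ be the set of uncapped packets of its class admitted before it. Then $U$ is schedulable and $U\cup\{q\}$ is not. By Hall's theorem, some interval $I$ contains more than $|I|$ windows of $U\cup\{q\}$. So $I$ contains $[r(q)..d(q)]$ and exactly $|I|$ windows of $U$.

In a schedule of $U$, these $|I|$ packets fill $I$. Those placed in $I\setminus Y$ are crossing for $Y$ but not for $Y\cup I$. Hence $Y\cup I$ also attains the minimum, and so $I\subseteq Y$. □

**Charging scheme.** Fix $j$ and the set $Y$ of Lemma 3. A packet that OPT sends in $Y$ is charged to its slot. A crossing packet that OPT sends outside $Y$ is charged to itself. The next lemma shows that few packets remain in each class.

**Lemma 4** *Consider one class $j'\ge j$, and let $X$ be its set of crossing packets. The number of packets of this class that OPT sends outside $Y$ is at most*

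$$\Big(1+\frac1k\Big)|X|+\frac{|Y|}{kW}.$$

*Proof.* All packets and layers in this proof are of class $j'$. Let OPT send $q$ outside $Y$. By Lemma 3, $q$ was not refused. So either $q\in X$, or $q$ overflowed, or $q$ was admitted with its window inside $Y$. In the last case we call $q$ *late*.

*Overflowing packets.* Let $N$ be the number of overflowing packets that OPT sends outside $Y$. Fix a layer $\ell$, and suppose it has $n_\ell$ packets, of which $x_\ell$ are crossing. Let $Z$ be the union of $Y$ and all windows of this layer.

Each of the $N$ packets $q$ passed over layer $\ell$. So $r(q)$ lies in a maximal interval $G$ of $Z$, and $q$ is blocked by the packets of layer $\ell$ whose windows lie in $G$. There are two cases.

- If $\sigma(q)\in G$, then $\sigma(q)\in Z\setminus Y$. By Lemma 1(d) this accounts for at most $Cx_\ell$ packets in total.
- Otherwise $\sigma(q)$ is after the last slot of $G$. Applying Lemma 2 at that slot and summing over $G$, this accounts for at most $n_\ell$ packets.

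Hence $N\le Cx_\ell+n_\ell$ for every $\ell$. Applying Lemma 1(b) to the maximal intervals of $Y$ gives $\sum_\ell n_\ell\le|X|+L|Y|/C+|Y|$. Averaging over the $L$ layers, and using $L\ge C=h^2$, we get

$$N\le\frac{C+1}{L}|X|+\frac{2}{h^2}|Y|. \tag{5}$$

*Late packets.* Fix a maximal interval $I=[a..b]$ of $Y$, and consider the late packets whose windows lie in $I$. Each has $e(q)\le b<\sigma(q)\le d(q)$, so it is capped. Call a layer *active* if it has a capped packet whose window lies in $I$. All the late packets under consideration are in active layers.

Let $H$ consist of the lowest $h$ active layers, or of all active layers if there are fewer. By Lemma 1(b), the layers in $H$ contain at most $h|I|/C=|I|/h$ of these late packets. Let $S$ be the set of the others, and suppose it is nonempty, so that $|H|=h$.

Every packet in $S$ passed over every layer in $H$ at a time in $I$. By Lemma 2 at slot $b$, each layer in $H$ therefore has at least $|S|$ packets whose windows meet $I$.

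Every such window has an endpoint in $I$. Indeed, if its packet $p$ has $r(p)<a$, then $p$ was admitted before the capped packet that makes the layer active, and Lemma 1(a) gives $e(p)\le b$.

Let $x_I$ be the number of crossing packets whose windows have an endpoint in $I$. A window that meets $I$ and is not crossing lies inside $I$. Counting the packets in the layers of $H$ by Lemma 1(b), we obtain

$$h|S|\le x_I+h|I|/C+|I|.$$

A window has only two endpoints, so $\sum_I x_I\le2|X|$. Summing over $I$, the number of late packets is at most

$$\frac2h|X|+\Big(\frac2h+\frac1{h^2}\Big)|Y|. \tag{6}$$

Now add $|X|$, (5) and (6). The coefficient of $|Y|$ is $2/h+3/h^2\le3/h=1/(kW)$. The coefficient of $|X|$ is $1+1/(2k)+1/L+2/h\le1+1/k$. □

**Lemma 5** $\mathrm{OPT}\le\lambda^3V$.

*Proof.* Let $O$ be the set of packets sent by OPT. Fix $j$ and sum Lemma 4 over the $W$ classes $j,\dots,j+W-1$. OPT sends at most $|Y|$ further packets in the slots of $Y$. By Lemma 3,

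$$|O_{\ge j}|-|O_{\ge j+W}|\le\Big(1+\frac1k\Big)\rho_j=\lambda\rho_j.$$

Multiply by $\lambda^j/(k+1)$ and sum over $j$. By (2) and (4), this gives $(1-\delta)\,v(O)\le\lambda V$. By (1) we have $\delta\le1/(k+1)$, so $1-\delta\ge1/\lambda$. Finally, $\mathrm{OPT}\le\lambda\,v(O)$. □

It remains to charge the marked packets to much heavier admitted ones.

**Lemma 6** $v(E)\le V/k$.

*Proof.* Fix a class $j$. Call the packets of $J_{\ge j+W}$ *heavy*, and let $n$ be their number. Let $Z$ be the union of their windows. Lemma 1(d) with $Y=\emptyset$ gives $|Z|\le Cn$.

Suppose a packet of class $j$ and buffer $i$ is marked at time $t$. At that moment buffer $i$ has more than $L(W+1)B_i$ live packets of class at least $j$. By Lemma 1(e), more than $LB_i$ of them are heavy. In particular $t\in Z$.

Take a maximal interval $G$ of $Z$, and consider the packets of class $j$ that are marked at times in $G$. By Lemma 1(b), at most $(2k+1)|G|$ of them have their windows inside $G$. Each of the other windows contains the first or the last slot of $G$. By Lemma 1(e), buffer $i$ has at most $2LB_i$ packets of this second kind. If it has any, then it also has more than $LB_i$ heavy packets with windows in $G$.

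Summing over all buffers and all $G$, the number of marked packets of class $j$ is at most $(2k+1)Cn+2n\le2Ln$. By (2),

$$v(E)\le2L\sum_j\lambda^j|J_{\ge j+W}|=2L(k+1)\,\delta\,v(J).$$

By Lemma 1(c), class $j$ has at most $(2k+1)\rho_j$ admitted packets. So (4) gives $v(J)\le(2k+1)(k+1)V$, and the lemma follows from (1). □

Combining (3) with Lemmas 5 and 6, for $k>R$ the competitive ratio of LQ is at most

$$\frac{R\,(1+1/k)^3}{1-R/k}.$$

For $0<\epsilon\le1$ and $k=\lceil10R/\epsilon\rceil$, this is at most $(1+\epsilon)R$. We used nothing about $A$ except its guarantee on $J$, so we have proved the following.

**Theorem 1** *Let $R\ge1$ and $0<\epsilon\le1$. Let $A$ be $R$-competitive for an infinite buffer, either deterministic or randomized against an oblivious adversary. There is an integer*

$$c=O\big((R/\epsilon)^6\log^3(2R/\epsilon)\big)$$

*such that, for all $m$ and all $B_1,\dots,B_m$, LQ with buffer sizes $cB_i$ is $(1+\epsilon)R$-competitive against the optimum with buffer sizes $B_i$. LQ is deterministic if $A$ is. The same holds if $A$ and LQ may send $u$ packets per step while the optimum sends one.*

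**Corollary 1** *Let $0<\epsilon\le1/2$. With buffers enlarged by a factor $O(\epsilon^{-6}\log^3(1/\epsilon))$, there are*

*(a) a deterministic $(\phi+\epsilon)$-competitive algorithm;*

*(b) a randomized $(e/(e-1)+\epsilon)$-competitive algorithm against an oblivious adversary;*

*(c) a deterministic $(1+\epsilon)$-competitive algorithm that sends $O(\log(1/\epsilon))$ packets per step.*

*If some $B_i\ge2$, then no deterministic algorithm sending one packet per step has a ratio below $\phi$, however large its buffers are.*

*Proof.* For (a), (b) and (c), apply Theorem 1 to the algorithms of [13], [4] and [8] respectively. The lower bound $\phi$ of [5, 7] holds for algorithms with an infinite buffer, and it uses only packets with $d(p)\le r(p)+1$. On such instances the optimum needs only two places. □

## 3 A Lower Bound for Equal Buffer Sizes

Now suppose that a deterministic algorithm ALG and the optimum both have at least $2n$ buffers, all of size one. We combine two known ideas. The first is the choice between a heavier packet that expires soon and a lighter one that can wait [6, 12]. The second is to refill a buffer that the optimum has just emptied but the algorithm has not [3].

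**The instance.** There are three kinds of packets. A *light* packet has weight 1 and a *heavy* packet has weight 8, both with deadline $40n$. An *urgent* packet has weight 4 and deadline $n+1$.

At time 1, each of the buffers $1,\dots,n$ receives one light and one urgent packet. Let $p$ be the number of light packets that ALG stores at the end of this step. It then stores at most $n-p$ urgent packets and has gained at most 4.

If $p\ge0.68n$, nothing else arrives. In this case $\mathrm{OPT}\ge4n$ and $\mathrm{ALG}\le4+4(n-p)+p\le1.96n+4$. The ratio exceeds 2.04 for large $n$.

If $p<0.68n$, each of the buffers $n+1,\dots,2n$ receives a heavy packet at time 2. At the end of every step $t\ge2$, the adversary picks a heavy packet stored by ALG, or a light one if ALG stores no heavy packet. At time $t+1$ it releases a *copy* of that packet to the same buffer. It stops when ALG stores neither kind, or after $30n$ copies.

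**Analysis.** Consider the second case. Let $a$ and $b$ be the numbers of heavy and light copies. All heavy copies precede all light ones.

An offline schedule can keep the original light and heavy packets. In the step before each copy arrives, it sends from the buffer that will receive the copy. At the end it empties all its buffers, before time $40n$. Therefore

$$\mathrm{OPT}\ge8(n+a)+n+b.$$

For ALG, every copy arrives at a buffer that already holds a packet of the same kind. After step 1 it therefore sends at most $n$ heavy, $n-p$ urgent and $p$ light packets, so

$$\mathrm{ALG}\le12n-3p+4. \tag{7}$$

If $a+b=30n$, the ratio exceeds 3 for large $n$. Otherwise, ALG sends its heavy packets in steps $2,\dots,a+2$, and it sends no light packet after step $a+b+2$.

Consider the $\max(n,a+1)$ steps starting with step 2. No heavy or urgent packet is sent after them, and at most $\min(n,a+1)$ heavy packets are sent during them. The gain of ALG in these steps is thus at most

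$$4\max(n,a+1)+4\min(n,a+1)=4(n+a+1).$$

Afterwards it sends at most $\min(p,b)$ light packets. Including step 1, we get $\mathrm{ALG}\le4(n+a)+8+\min(p,b)$. It follows that

$$\mathrm{OPT}-2\,\mathrm{ALG}\ge n+b-2\min(p,b)-16\ge n-p-16.$$

Together with (7), this gives

$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge2+\frac{n-p-16}{12n-3p+4}$$

for large $n$. The right side decreases with $p$, and at $p=0.68n$ it tends to $2+0.32/9.96>2.032$. The weights can be scaled, so an additive constant in the definition of competitiveness does not help.

**Theorem 2** *Suppose that the algorithm and the optimum both have $m$ buffers of size one. For all sufficiently large $m$, no deterministic algorithm is 2.03-competitive.*

## 4 Conclusion

A constant factor of extra space reduces scheduling in multiple bounded buffers to scheduling in one infinite buffer, with an arbitrarily small loss. Any better randomized algorithm for an infinite buffer, against an oblivious adversary, carries over in the same way. The factor in our proof is far too large for practical use, and we do not know its true dependence on $\epsilon$. We also do not know whether some fixed factor gives exactly $\phi$.

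Our upper bounds all need enlarged buffers. With equal sizes, the deterministic ratio for a single buffer is not settled here. For multiple buffers, it now lies between 2.03 and the bound $3+\sqrt3$ of [11].
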